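# How fast is fast fictitious play on random games?

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Kummer's algorithms modR1 and modR2 accelerate fictitious play by executing a whole run of one strategy in a single step. Supported by random tests, he conjectured that $na/\delta$ steps give the error $\delta$ in a skew-symmetric $(n,n)$ game with largest entry $a$.

We find the exact order of the number of steps for large random games with independent, identically and symmetrically distributed, bounded entries above the diagonal, provided the initial scores are uniformly distributed on a sufficiently long interval. With probability arbitrarily close to one, this order is $(\ln n)^{3/2}\delta^{-3}$, for each $\delta$ between a large multiple of $(\ln n)^{3/4}n^{-1/2}$ and a small constant. So the conjectured bound holds in this range, and its order is attained at the lower end.

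For the initial vector zero and all $\delta$, the same games require, with high probability, at least $c\min\{\delta^{-2},\sqrt n/\delta\}$ steps.

**Key words.**
matrix games, fictitious play, aggregation of steps, average-case analysis, time reversal.

## 1 Introduction

Fictitious play, here called the R-method, was proposed by Brown [6], and Robinson [13] proved its convergence. Karlin [9] conjectured an error $O(t^{-1/2})$ after $t$ rounds. This is true for diagonal games with fixed tie-breaking [1]. It fails in general, both with adversarial tie-breaking [7] and without ties after the first round [15, 2].

Kummer [11] measured the method by another clock. All consecutive rounds which use the same strategy can be carried out together by one ratio test with $O(n)$ operations. The effort is therefore determined by the number $s$ of *changes* of the strategy. For this algorithm, modR1, and its variant modR2, he conjectured that

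$$s\le n\,\frac a\delta,\qquad a=\max_{i,j}a_{i,j}, \tag{1.1}$$

steps suffice for the error $\delta$. The bound survived more than $10^7$ random games.

In the worst case (1.1) is now known to be false for modR1: by [11, Theorem 2], the games of [2] need arbitrarily high powers of $1/\delta$ steps. These games are finely tuned, however, and say nothing about the instances which suggested (1.1). How many steps does a typical game take, and does the factor $n$ really occur?

We answer both questions for a random initial vector of sufficiently large scale, in a range of accuracies which reaches down to about $n^{-1/2}$. Theorem 1 shows that, for $(\ln n)^{3/2}\le s\le c\,n^{3/2}(\ln n)^{-3/4}$, the first $s$ steps use a number of different strategies of order $s^{2/3}$ and give an error of order $s^{-1/3}\sqrt{\ln n}$. Up to constant factors, the number of steps for the error $\delta$ is thus

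$$(\ln n)^{3/2}\,\delta^{-3}. \tag{1.2}$$

At the end of the range, (1.2) has the order $n/\delta$. To our knowledge, this is the first two-sided average-case estimate for fictitious play in large zero-sum games.

The exponent can be guessed as follows. Suppose the scores have density $\rho$ just below their maximum. Then $t$ rounds contain $s\approx\rho t$ changes. If $k$ strategies share these rounds, the scores move by about $t/\sqrt k$, and this brings about $\rho t/\sqrt k$ strategies to the top. Hence $k\approx s/\sqrt k$.

The difficulty is to show that the density $\rho$ persists, since the method is deterministic and returns about $\sqrt k$ times to each column it uses. We compare the run with one that goes *backwards* from the random initial vector. Van Strien [14] showed that continuous-time fictitious play induces a volume-preserving flow. In our setting, volume preservation alone would lose a factor exponential in the number of strategies involved. Averaging over the unplayed rows reduces this loss to a constant (Lemma 5).

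Theorem 2 complements (1.2) by a lower bound which covers the initial vector zero and all accuracies. Its part $\delta^{-2}$ is the familiar obstruction to sparse approximate solutions [3, 10]. The new part is $\sqrt n/\delta$. Unlike the switching bounds of online learning [4], it concerns self-play in one fixed game.

Section 2 collects estimates for random matrices. Section 3 describes the algorithms and the time reversal. The two theorems are proved in section 4, and section 5 states what remains open.

*Notations:* We write $\max z$ for the largest component of $z$, $\|\cdot\|$ for the Euclidean norm, $e^i$ for the unit vectors and $S_n$ for the unit simplex. Rows and columns of $A$ are $A_{i.}$ and $A_{.i}$. For $A=-A^T$, the error of $x\in S_n$ is $\alpha(x)=\max Ax\ge0$, and the solutions of the game are the zeros of $\alpha$. We put $L=\ln n$. Positive constants $c,C$ may change from line to line and depend only on the distribution of the entries.

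## 2 Random games

Unless stated otherwise, we assume:

**(A)** $A=-A^T$ is an $(n,n)$ matrix. Its entries above the diagonal are independent copies of a symmetrically distributed variable $\xi$ with $\operatorname{ess\,sup}|\xi|=1$.

After scaling, this includes random tournaments and matrices with uniformly distributed real or integer entries. Let $b$ denote a vector of independent copies of $\xi$. The inequalities of Hoeffding and Paley–Zygmund give, for all $v$ and some $c_0\in(0,\frac12]$,

$$P(|b^Tv|>r\|v\|)\le2e^{-r^2/2},\qquad P(b^Tv\ge c_0\|v\|)\ge c_0. \tag{2.1}$$

Let $\|v\|=1$, let $J$ be a set of $m$ indices, and let $\varphi$ be 1-Lipschitz. Changing the pair $a_{i,j},a_{j,i}$ changes $\Phi=\sum_{j\in J}\varphi((Av)_j)$ by at most $2(|v_i|1_{j\in J}+|v_j|1_{i\in J})$. The squares of these numbers add up to at most $8m$. So the bounded differences inequality [5] yields, for either sign,

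$$P\big(\pm(\Phi-E\Phi)>rm\big)\le e^{-r^2m/4}. \tag{2.2}$$

We also use Maurey's sampling argument, which was applied to games in [3, 12]. Let $S_n^d$ be the set of points in $S_n$ whose components are multiples of $1/d$. If $x'\in S_n^d$ is the empirical distribution of $d$ independent samples from $x\in S_n$, then

$$Ex'=x,\qquad E\|x'-x\|^2\le\frac1d,\qquad E\,(A(x'-x))_j^2\le\frac1d\quad\forall j. \tag{2.3}$$

Since $|S_n^d|=\binom{n+d-1}{d}$, there is for every $r>0$ some $\gamma>0$ such that

$$|S_n^{\lceil\gamma n\rceil}|\le e^{rn}\quad\text{for large }n. \tag{2.4}$$

The first lemma is a standard chaining estimate.

**Lemma 1** *Let $0=v^0\le v^1\le\dots\le v^t$ (componentwise) and $\|v^t\|\le\ell$. Then*

$$P\big(\max_u|b^Tv^u|\ge r\ell\big)\le Ce^{-cr^2}.\qquad\diamond$$

**Proof.** Interpolate linearly and parametrize the path by $\|v\|^2/\|v^t\|^2\in[0,1]$. For $0\le v\le v'$ we have $\|v'-v\|^2\le\|v'\|^2-\|v\|^2$. Hence the $2^q$ dyadic increments $\Delta$ of level $q\ge0$ have norm at most $\ell2^{-q/2}$.

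By (2.1), one of them satisfies $|b^T\Delta|>r\ell2^{-q/4}/7$ with probability at most $2^{q+1}\exp(-r^22^{q/2}/98)$. Sum over $q$ and note that $\sum_q2^{-q/4}<7$. $\square$

For $|J|=m\ge2$ we put $F_J(v)=\frac1m\sum_{j\in J}(Av)_j^+$.

**Lemma 2** *Let $c_1=c_0^4/64$.*

*(i) For fixed $J$ and $v$, we have $P(F_J(v)<c_1\|v\|)\le e^{-c_1m}$.*

*(ii) Let $x\in S_n$. If $F_J(x')\ge c_1\|x'\|$ for all $x'\in S_n^d$ with support in that of $x$, then $F_J(x)\ge c_1\|x\|-d^{-1/2}$.* $\diamond$

**Proof.** (i) Let $\|v\|=1$. By (2.1), $E(Av)_j^+\ge c_0^2(1-v_j^2)$, so $EF_J(v)\ge c_0^2/2$. Apply (2.2) with $r=c_0^2/4$.

(ii) By (2.3) and Jensen's inequality, $F_J(x)+d^{-1/2}\ge EF_J(x')\ge c_1\|x\|$. $\square$

The next lemma is needed for Theorem 2 only.

**Lemma 3** *For each $\beta\in(0,1)$ there is some $\eta>0$ such that, for large $n$, the following holds with probability at least $1-e^{-\eta n}$. Whenever $0\ne v\ge0$, $\|v\|_\infty\le\eta\|v\|$ and $\|v\|_1\le\eta\sqrt n\|v\|$, at most $\beta n$ indices $j$ satisfy $|(Av)_j|\le\eta\|v\|$.* $\diamond$

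**Proof.** Let $\varphi$ equal 1 on $[-\theta,\theta]$, vanish outside $[-2\theta,2\theta]$ and be linear in between. For a unit vector $w$ with $\|w\|_\infty\le\theta\le\frac12$, the Berry–Esseen theorem gives $E\varphi((Aw)_j)\le C\theta$. Fix $\theta$ with $C\theta\le\beta/4$.

By (2.2), more than $\beta n/2$ indices satisfy $|(Aw)_j|\le\theta$ with probability at most $e^{-\beta^2\theta^2n/64}$. Take $d=\lceil\gamma n\rceil$ with small $\gamma$. By (2.4), outside an event of exponentially small probability this happens for no such $w$ that is proportional to a point of $S_n^d$.

Now let $v$ be as in the statement, with $\|v\|=1$. By (2.3), some $v'\in\|v\|_1S_n^d$ satisfies

$$\|v-v'\|^2+\tfrac1n\|A(v-v')\|^2\le2\eta^2/\gamma .$$

If $\eta\le\theta/4$ is small enough, then $\|v'\|\ge\frac12$, $\|v'\|_\infty\le\theta/2$, and $|(A(v-v'))_j|\le\theta/4$ with at most $\beta n/2$ exceptions. For the other indices, $|(Av)_j|\le\eta$ implies $|(Aw)_j|\le\theta$ with $w=v'/\|v'\|$. $\square$

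## 3 The basic algorithms

### 3.1 The R-method, modR1 and modR2

All methods start from a vector $\zeta$ of scores with $\max\zeta=0$.

**R-method.** *Put $Y^0=0$. At time $u\ge0$, let $i_u$ be a maximal index of $Z^u=\zeta+AY^u$ and put $Y^{u+1}=Y^u+e^{i_u}$.* $\diamond$

A *switch* occurs at time $u$ if $i_u\ne i_{u-1}$. Let $N_u$ count the switches up to time $u$. We call $H_u=\max Z^u$ the *height* and $g^u_j=H_u-Z^u_j$ the *gap* of $j$. Since $a_{i,i}=0$,

$$0\le H_u-H_{u-1}\le N_u-N_{u-1},\qquad g^u_{i_{u-1}}\le1,\qquad|g^u_j-g_j^{u-1}|\le2. \tag{3.1}$$

**modR1 and modR2** [11]. *Put $y(0)=0$. Given $y(s)$, let $i$ be a maximal index of $z=\zeta+Ay(s)$ and put $y(s+1)=y(s)+he^i$, where*

$$h=1+\Big\lfloor\min_{k:\,a_{k,i}>0}\frac{z_i-z_k}{a_{k,i}}\Big\rfloor\ \ \text{(modR1)},\qquad h=\min_{k:\,a_{k,i}>0}\frac{1+z_i-z_k}{a_{k,i}}\ \ \text{(modR2)}.\quad\diamond$$

The minima exist if every column has a positive entry. Under (A) this fails with exponentially small probability.

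We write $t(s)=\|y(s)\|_1$ and $x(s)=y(s)/t(s)$, and let $k(s)$ be the number of positive components of $y(s)$. In the absence of ties, modR1 computes $y(s)=Y^{t(s)}$, and $t(s)$ is the time of the $s$th switch of the R-method.

Our random start is the following.

**(Z)** Independently of $A$, one uniformly chosen component of $\zeta$ is zero. The others are independent and uniform on $[-R,0]$, where $R\ge n$.

We put $\rho=n/R$. Under (Z) the R-method almost surely meets no ties, in the game or in any subgame, because there are only countably many integer vectors $Y$.

### 3.2 The R-method in reverse

A *word* $w=(i_0,\dots,i_t)$ of length $t$ determines vectors $Y^0,\dots,Y^t$, a number $N_t$ of switches and a set $I=\{i_0,\dots,i_t\}$ of *letters*. A vector $Z$ *generates* $w$ if $i_u$ is the unique maximal index of $Z+AY^u$ for $u=0,\dots,t$. We call $w$ a *past* of $Z$ if $Z-AY^t$ generates $w$.

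**Lemma 4** *In every skew-symmetric game, a vector has at most one past of each length, and its longer pasts extend the shorter ones to the left.* $\diamond$

**Proof.** The last letter is determined. Suppose that $i\ne j$ are the unique maximal indices of $Z-A_{.i}$ and $Z-A_{.j}$, respectively. Then $Z_i>Z_j-a_{j,i}$ and $Z_j>Z_i-a_{i,j}$. Adding gives $0>0$. So the preceding letter is determined too, and induction applies. $\square$

We compare the events

$$\mathcal F_w=\{\zeta\text{ generates }w\},\qquad\mathcal B_w=\{w\text{ is a past of }\zeta\}.$$

In both cases $g$ denotes the gap vector at the *end* of the word. Thus $g=g^t$ on $\mathcal F_w$ and $g=-\zeta$ on $\mathcal B_w$. With a sufficiently small constant $c_*>0$, we call $w$ *short* if

$$N_t\le1/\rho\quad\text{and}\quad\|Y^t\|\le\ell_*:=c_*R/\sqrt L. \tag{3.2}$$

**Lemma 5** *Assume (A), (Z) and that $n$ is large. Let $w$ be short, and let $\mathcal E$ be a measurable condition on the submatrix $A_{II}$ and on $g_I$ which implies $\max g_I\le R$. Then*

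$$P(\mathcal F_w,\ \mathcal E)\le e^4\,P(\mathcal B_w,\ \mathcal E).\qquad\diamond$$

**Proof.** Fix $A_{II}$ and put $k=|I|$. We identify score vectors in $\mathbb R^I$ which differ by a multiple of $(1,\dots,1)$. This quotient inherits Lebesgue measure from any hyperplane $z_i=0$. The measure is translation invariant. It does not depend on $i$, since the coordinate changes have determinant $\pm1$.

Let $\Omega$ be the set of classes which generate $w$ in the subgame on $I$ and whose final gaps satisfy $\mathcal E$. Each $\omega\in\Omega$ determines heights $0=H_0\le\dots\le H_t\le R/n$.

The word is generated in the full game iff, in addition, every $j\notin I$ stays strictly below these heights. These conditions are independent for different $j$. Let $b$ be row $j$ of $A$, restricted to $I$. On $\mathcal F_w$, the condition for $j$ reads

$$-\zeta_j>X:=\max_{0\le u\le t}\,(b^TY^u-H_u)\ \ge0.$$

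On $\mathcal B_w$, after adding $H_t$ to all scores, $j$ has the score $H_t+\zeta_j-b^T(Y^t-Y^u)$ at time $u$. So the condition reads

$$-\zeta_j>X':=X+H_t-b^TY^t\ \ge0.$$

Put $p(\omega)=E(1-X/R)^+$ and $p'(\omega)=E(1-X'/R)^+$. Final and initial scores on $I$ differ by the fixed translation $A_{II}Y^t$. Therefore

$$P(\mathcal F_w,\mathcal E\mid A_{II})\le\frac1{nR^{k-1}}\int_\Omega p^{\,n-k},\qquad P(\mathcal B_w,\mathcal E\mid A_{II})=\frac1{nR^{k-1}}\int_\Omega(p')^{\,n-k}.$$

In the first formula we dropped the restriction $\zeta_I\ge-R$. In the second one this restriction follows from $\mathcal E$.

By Lemma 1 and the choice of $c_*$, we have $EX\le R/4$ and $E(X/R-1)^+\le1/n$. Since $Eb=0$, also $EX'=EX+H_t$. Hence

$$p'\ge1-\frac{EX}R-\frac1n\ge\frac12,\qquad p=1-\frac{EX}R+E\Big(\frac XR-1\Big)^+\le p'+\frac2n .$$

So $(p/p')^{n-k}\le(1+4/n)^n\le e^4$. $\square$

Let $G_t$ be the event that the word $(i_0,\dots,i_t)$ of the R-method is short and that all its letters have gaps $g^t_j\le R$.

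**Lemma 6** *Under the assumptions of Lemma 5, for all $t\ge1$ and all integers $1\le h\le\min\{t,R\}$,*

$$P(G_t,\ i_t\ne i_{t-1})\le C\rho, \tag{3.3}$$

$$P(G_t,\ i_{t-h}=\dots=i_t)\le Ce^{-c\rho h}, \tag{3.4}$$

$$P(G_t,\ g^t_j>R/2\text{ for some letter }j)\le n^{-3}.\qquad\diamond \tag{3.5}$$

**Proof.** Sum Lemma 5 over the words in question. By Lemma 4 the events $\mathcal B_w$ are disjoint. So each probability is at most $e^4$ times the probability that $\zeta$ has a short past of length $t$ with the same property. Let $i$ be the maximal index of $\zeta$.

For (3.3), formula (3.1) requires $-\zeta_j\le1$ for some $j\ne i$. This has probability at most $\rho$.

For (3.4), one needs $\zeta_j-ha_{j,i}<0$ for all $j\ne i$. This has probability $(1-hE\xi^+/R)^{n-1}$.

For (3.5), suppose that the letter $j$ has $-\zeta_j>R/2$ and occurs for the last time at $v-1$, where $v\le t$. Then $g^v_j\le1$ and

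$$g^t_j=g^v_j+(H_t-H_v)-A_{j.}(Y^t-Y^v).$$

Thus $|A_{j.}(Y^t-Y^v)|\ge R/2-1-R/n\ge R/4$.

Now $(i_v,\dots,i_t)$ is a past of $\zeta$ in the game without strategy $j$. By Lemma 4, the count vectors of all pasts in that game form an increasing chain, and this chain is independent of row $j$. Cut it at norm $\ell_*$. Lemma 1 bounds the probability for the given $j$ by $C\exp(-cL/c_*^2)$. For small $c_*$, summation over $j$ yields (3.5). $\square$

## 4 Estimates of convergence

### 4.1 The exact order for a random initial vector

**Theorem 1** *Assume (A) and (Z). For every $\varepsilon>0$ there are constants $C_\varepsilon$ and $K$, depending only on $\varepsilon$ and the distribution of $\xi$, with the following property. If*

$$n\ge K,\qquad L^{3/2}\le s\le K^{-1}n^{3/2}L^{-3/4},\qquad R\ge Kns, \tag{4.1}$$

*then modR1 satisfies, with probability at least $1-\varepsilon$,*

$$C_\varepsilon^{-1}\frac{\sqrt L}{s^{1/3}}\le\min_{1\le\sigma\le s}\alpha(x(\sigma))\le\alpha(x(s))\le C_\varepsilon\frac{\sqrt L}{s^{1/3}}, \tag{4.2}$$

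$$C_\varepsilon^{-1}s^{2/3}\le k(s)\le C_\varepsilon s^{2/3},\qquad C_\varepsilon^{-1}\frac{sR}n\le t(s)\le C_\varepsilon\frac{sR}n. \tag{4.3}$$

*The same holds for modR2 if, in addition, $R$ exceeds a bound depending on $n$, $\varepsilon$ and the distribution of $\xi$.* $\diamond$

**Proof.** We choose a large integer $M$ depending on $\varepsilon$, and then $K$ large depending on $M$. The constants $c,C$ depend on neither. Put

$$m=\lceil(Ms)^{2/3}\rceil,\qquad\lambda=m/\rho,\qquad\ell=M\lambda,\qquad T=\lfloor Ms/\rho\rfloor .$$

Then $m\ge L$ and $T\le\lambda\sqrt m$. By (4.1), we have $M^2s+1\le1/\rho$, and

$$\ell\sqrt L/R\le2M^{5/3}K^{-2/3} \tag{4.4}$$

is as small as we wish. In particular $\ell+1\le\ell_*$.

Let $\tau$ be the first time $u$ at which the R-method satisfies one of the following conditions:

(a) $N_u>M^2s$;

(b) $g^u_j>R-2$ for some $j\in\{i_0,\dots,i_u\}$;

(c) $\|Y^u\|>\ell$.

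By (3.1), $u\le\tau$ implies $G_u$. In parts 1–3 we show $P(\tau\le T)\le C/M$.

*1. Conditions (a) and (b).* Summation of (3.3) gives

$$E\,N_{\min\{\tau,t\}}\le C\rho t\qquad\forall t. \tag{4.5}$$

So (a) occurs at a time $\tau\le T$ with probability at most $C/M$.

Suppose that (b) occurs at $\tau\le T$ with the index $j$. Let $u\le\tau$ be the largest multiple of $\lfloor R/5\rfloor$. By (3.1), the gap of $j$ exceeds $R/2$ throughout $[u,\tau]$. So $j$ was already a letter at time $u$, and the event (3.5) occurs at that time. There are at most $n$ multiples of $\lfloor R/5\rfloor$ in $[0,T]$. Hence this case has probability at most $n^{-2}$.

*2. The played strategies.* Number the strategies so that the initial gaps satisfy $0=g^0_1<g^0_2<\dots<g^0_n$. This does not change the distribution of $A$. With probability at least $1-C/M$,

$$g^0_j\ge\frac{j-1}{M\rho}\ \ \forall j,\qquad g^0_m\le2\lambda,\qquad|\{j\mid g^0_j>R/2\}|\ge n/4. \tag{4.6}$$

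Indeed, $P(g^0_{r+1}<r/(M\rho))\le\binom nr(r/(Mn))^r\le(e/M)^r$. The other two statements follow from Chebyshev's inequality for binomial variables. In parts 2, 3 and 5 we condition on a vector $\zeta$ with (4.6).

As in Robinson's proof [13], the run agrees with the run of the game without $j$ until $j$ first becomes maximal. For $j\ge2$, let $X_j$ be the maximum of $A_{j.}Y$ over those count vectors $Y$ of the latter run which satisfy $\|Y\|\le\ell+1$. That run is independent of row $j$, so Lemma 1 gives

$$P(X_j\ge r\ell)\le Ce^{-cr^2}. \tag{4.7}$$

If $j$ becomes maximal by time $\tau$, then $g^0_j\le X_j$. Before this happens we have $A_{j.}Y^u\le X_j$. Afterwards, up to time $\tau$, we have $A_{j.}Y^u\le g^0_j+H_u\le X_j+1/\rho$. Moreover $A_{1.}Y^u\le H_u$. So (4.7) shows that, with probability at least $1-1/n$,

$$\max_jX_j\le C\ell\sqrt L\quad\text{and}\quad\max AY^u\le C\ell\sqrt L\quad\forall u\le\tau. \tag{4.8}$$

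Let $I=\{i_0,\dots,i_\tau\}$. By (4.6) and (4.7),

$$E\sum_{j\in I}j\le C\sum_{j\ge1}j\exp\Big(-c\,\frac{(j-1)^2}{M^4m^2}\Big)\le CM^4m^2 .$$

Hence, with probability at least $1-C/M$,

$$\sum_{j\in I}j\le B:=M^5m^2,\quad\text{and so}\quad|I|\le\sqrt{2B}\le k_0:=M^3m. \tag{4.9}$$

*3. Condition (c).* Put $J=\{1,\dots,m\}$ and $d=\lfloor m/M\rfloor\ge m/(2M)$. Let $\mathcal N$ be the set of points in $S_n^d$ whose support has index sum at most $B$.

At most $B^r/(r!)^2$ sets of $r$ positive integers have sum at most $B$. Each is the support of at most $2^d$ points of $S_n^d$. Thus, for large $M$,

$$|\mathcal N|\le2^d\Big(\sum_{r\le d}\frac{B^{r/2}}{r!}\Big)^2\le\Big(\frac{2e^2B}{d^2}\Big)^d\le(8e^2M^7)^{m/M}\le e^{c_1m/2}.$$

By Lemma 2(i), with probability at least $1-e^{-c_1m/2}$, all $x'\in\mathcal N$ satisfy $F_J(x')\ge c_1\|x'\|$. Assume this and (4.9). If (c) occurred at $\tau\le T$, then Lemma 2(ii), applied to $Y^\tau/\tau$, would give

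$$F_J(Y^\tau)\ge c_1\ell-T/\sqrt d\ge\big(c_1M-\sqrt{2M}\big)\lambda>3\lambda .$$

This is impossible, because $(AY^\tau)_j\le g^0_j+H_\tau\le3\lambda$ for all $j\in J$. We have proved $P(\tau\le T)\le C/M$.

*4. The number of switches.* By (4.5) with $t=\lfloor s/(M\rho)\rfloor$, the event $\{\tau>T,\ t(s)\le s/(M\rho)\}$ has probability at most $C/M$.

Next put $h=\lfloor M/(2\rho)\rfloor$ and consider the $2s$ intervals $((r-1)h,rh]\subset[0,T]$. By (3.4), for each of them the probability that $\tau>T$ and the interval has no switch is at most $Ce^{-cM}$. By Markov's inequality, the probability that $\tau>T$ and more than $s$ intervals have no switch is at most $C/M$. Altogether, with probability at least $1-C/M$,

$$\frac s{M\rho}<t(s)\le T<\tau. \tag{4.10}$$

This is the estimate of $t(s)$ in (4.3). Together with (4.8), (4.9) and the Cauchy–Schwarz inequality, it gives

$$\alpha(x(s))\le\frac{C\ell\sqrt L}{t(s)}\le CM^3\frac{\sqrt L}{s^{1/3}},\qquad\frac{s^{2/3}}{4M^6}\le\frac{t(s)^2}{\ell^2}\le k(s)\le k_0\le2M^4s^{2/3}.$$

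*5. The lower bound for the error.* Let $D=\{j\mid g^0_j>R/2\}$. By (4.4) and (4.8), no $j\in D$ becomes maximal by time $\tau$. So, on the events above, the first $s$ steps agree with those of the game without $D$.

Condition on that smaller game. Let $x$ be one of its first $s$ iterates, with at most $k_0$ positive components. Put $q=\lfloor L/(2\ln(1/c_0))\rfloor\le k_0$. Split $x=x^1+\dots+x^q$ into vectors with disjoint supports of size at most $2k_0/q$. By (2.1), each row $j\in D$ satisfies

$$A_{j.}x\ge c_0\sum_r\|x^r\|\ge c_0\sqrt{q/(2k_0)}$$

with probability at least $c_0^q\ge n^{-1/2}$. These events are independent for different $j\in D$. All of them fail with probability at most $e^{-\sqrt n/4}$. Summing over the at most $n^{3/2}$ iterates gives the left inequality of (4.2). For large $M$, the theorem is proved for modR1.

*6. The algorithm modR2.* Fix $n$ and a matrix $A$ with a positive entry in each column. Write $\zeta=-Rg$, so that the distribution of $g$ does not depend on $R$. Consider the exact ratio test

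$$g\mapsto g-\frac{g_k}{a_{k,i}}A_{.i},\qquad k\text{ minimizing }g_k/a_{k,i}\text{ over }a_{k,i}>0, \tag{4.11}$$

where $i$ is the active index and $k$ becomes the next one. We claim that almost surely all minimizers are unique and all steps are positive.

Fix a sequence $j_0,j_1,\dots$ of active indices. Put $V_0=\{g\mid g_{j_0}=0\}$ and $V_r=\{g\mid g_{j_{r-1}}=g_{j_r}=0\}$. The first step maps $V_0$ linearly onto $V_1$. For $r\ge1$, the step maps $V_r$ bijectively onto $V_{r+1}$, since its kernel $\mathbb RA_{.j_r}$ meets $V_r$ only in zero. A tie or a zero step confines $g$ to finitely many proper subspaces of $V_r$. This proves the claim.

By induction, for almost every $g$ and all large $R$, both modR1 and modR2 use the indices of (4.11) in their first $s$ steps. For both algorithms, $y(\sigma)/R$ converges to the count vector of (4.11) as $R\to\infty$. Hence (4.2) and (4.3) pass from modR1 to modR2 for large $R$, with $2C_\varepsilon$ and $2\varepsilon$ in place of $C_\varepsilon$ and $\varepsilon$. $\square$

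Let $s(\delta)$ be the first step with $\alpha(x(s))\le\delta$.

**Corollary 1** *Assume (A) and (Z). For every $\varepsilon>0$ there are constants $C'$ and $K'$ such that, if*

$$K'L^{3/4}n^{-1/2}\le\delta\le1/K',\qquad R\ge K'nL^{3/2}\delta^{-3},$$

*then modR1 satisfies, with probability at least $1-\varepsilon$,*

$$\frac1{C'}\frac{L^{3/2}}{\delta^3}\le s(\delta)\le C'\frac{L^{3/2}}{\delta^3}\le n\,\frac a\delta .$$

*For the smallest admissible $\delta$, the lower bound equals $n/(C'K'^2\delta)$. The same holds for modR2 with sufficiently large $R$.* $\diamond$

**Proof.** Apply Theorem 1, with $\varepsilon/3$, to a small and to a large multiple of $L^{3/2}\delta^{-3}$. For the last inequality take $K'^2\ge2C'$, and note that $a\ge\frac12$ with probability tending to one. $\square$

**Remark 1** With the smallest admissible $R$, (4.3) shows that the original R-method reaches such an error $\delta$ within $O(L^3\delta^{-6})$ rounds. For fixed $\delta$ this is polylogarithmic in the size of the game. $\diamond$

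### 4.2 Estimates for arbitrary step sizes

A *schedule* with $s$ steps is any sequence $y(0)=0$, $y(r+1)=y(r)+h_re^{j_r}$ with $h_r>0$ and $0\le r<s$. It may depend on $A$ in any way. Put

$$t=\|y(s)\|_1,\qquad H=\max_{r\le s}\ \max Ay(r).$$

For modR1 and modR2 with $\zeta=0$, the height does not decrease, so $H/t=\alpha(x(s))$.

**Theorem 2** *(i) Assume (A) and that $n$ is large. With probability at least $1-e^{-cn}$, all schedules with any number $s$ of steps satisfy*

$$\frac Ht\ge c\,\min\Big\{\frac1{\sqrt s},\ \frac{\sqrt n}s\Big\}. \tag{4.12}$$

*In particular, modR1 and modR2 with $\zeta=0$ then satisfy $s(\delta)\ge c\min\{\delta^{-2},\sqrt n/\delta\}$ for all $\delta>0$.*

*(ii) For every skew-symmetric matrix with entries in $[-1,1]$, $n\ge2$, and every $s$, some schedule with at most $s$ steps satisfies $H/t\le C\sqrt L\,\min\{s^{-1/2},\sqrt n/s\}$.* $\diamond$

**Proof.** (i) Use Lemma 2 with $J=\{1,\dots,n\}$ together with (2.4). Outside an event of exponentially small probability, there is a constant $C_1\ge1$ such that

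$$\alpha(x)\ge\tfrac12c_1\|x\|\qquad\text{for all }x\in S_n\text{ with }\|x\|\ge C_1/\sqrt n. \tag{4.13}$$

We also assume the conclusion of Lemma 3 for $\beta=1/(5C_1^2)$, with its constant $\eta$. Applying (4.13) to the first step shows $H>0$.

Let $x=y(s)/t$. Since $\|x\|\ge s^{-1/2}$, (4.13) proves (4.12) if $\|x\|\ge C_1/\sqrt n$. So assume $\|x\|<C_1/\sqrt n$, which implies $s>n/C_1^2$.

Interpolate the schedule linearly to a path $Y(u)$, $0\le u\le t$, with $\|Y(u)\|_1=u$. Then $\max AY(u)\le H$. By skew-symmetry, $x^TAY(u)=-Y(u)^TAx\ge-H$. Hence $\sum_jx_j|(AY(u))_j|\le3H$, and every increment $\Delta$ of the path satisfies

$$\sum_jx_j\,|(A\Delta)_j|\le6H. \tag{4.14}$$

Put

$$q=\lceil3/\eta^2\rceil,\qquad\ell=12\sqrt q\,H/\eta,\qquad\kappa=\min\{\eta/\sqrt q,\ 1/(2C_1q)\}.$$

Cut $[0,t]$ into consecutive intervals whose increments have norm $\ell$, and a remainder with smaller norm. Each of them has length at most $\sqrt n\,\ell$. Call a full interval *small* if its length is at most $\kappa\sqrt n\,\ell$.

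Any other full interval uses more than $\kappa^2n$ strategies, so it contains at least $\kappa^2n/2$ breakpoints in its interior. These intervals and the remainder therefore have total length at most

$$\Big(\frac{2s}{\kappa^2n}+1\Big)\sqrt n\,\ell\le\frac{CsH}{\sqrt n}.$$

It remains to show that the small intervals have total length below $t/2$.

Suppose not. Then their number is at least $t/(2\kappa\sqrt n\,\ell)$. The sum of their increments is componentwise at most $tx$, so their mean increment has norm at most $2C_1\kappa\ell$.

Choose $q$ of these increments $\Delta_1,\dots,\Delta_q$ independently and uniformly. The sum $W=\sum_{r\ne r'}\Delta_r^T\Delta_{r'}$ has expectation at most $q^2(2C_1\kappa\ell)^2\le\ell^2$. Fix a choice with $W\le\ell^2$ and put $v=\sum_r\Delta_r$. Nonnegative numbers satisfy $(\sum u_r)^2\le\max u_r^2+2\sum_{r\ne r'}u_ru_{r'}$. Therefore

$$\|v\|\ge\sqrt q\,\ell,\qquad\|v\|_\infty^2\le\ell^2+2W\le\eta^2\|v\|^2,\qquad\|v\|_1\le q\kappa\sqrt n\,\ell\le\eta\sqrt n\,\|v\|.$$

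Since $12qH\le\eta\|v\|$, Lemma 3 allows at most $\beta n$ indices with $|(Av)_j|\le12qH$. Their $x$-weight is at most $\sqrt{\beta n}\,\|x\|<\frac12$. But (4.14) gives $\sum_jx_j|(Av)_j|\le6qH$, so their weight is at least $\frac12$. This contradiction proves (i).

(ii) Let $x^*$ solve the game. If $s\le2n$, take $s$ unit steps with indices sampled independently from $x^*$. By Hoeffding's inequality, some outcome has $H\le C\sqrt{sL}$.

If $s>2n$, write $x^*$ as a sum of at most $2n$ vectors $he^j$ with $0<h\le1/n$, and arrange them in random order. Each partial sum $y$ has $E\,Ay\le0$. Hoeffding's inequality remains valid for sampling without replacement [8]. So in some order all partial sums satisfy $\max Ay\le C\sqrt{L/n}$. Repeat this order $\lfloor s/(2n)\rfloor$ times. Since $Ax^*\le0$, we obtain $H\le C\sqrt{L/n}$ and $t\ge s/(4n)$. $\square$

## 5 Comparison with Kummer's tests

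The tests in [11] never violated (1.1). For a random start of large scale, Corollary 1 proves this inequality in its range of accuracies. It also shows that the factor $n$ is forced by typical games and cannot be replaced by $o(n)$.

Near the error $n^{-1/2}$, up to logarithms, the algorithms make $n^{3/2}$ steps, whereas the best schedule makes $n$. By (4.3), the excess consists of returns to columns which were used before.

Two restrictions of Theorem 1 should be kept in mind.

First, the tests used $\zeta=0$. For this start we have proved only the lower bound of Theorem 2. If (4.2) remains true for $\zeta=0$, then the identity $\max Ay(s)=s$ of modR2 gives an error of order $t^{-1/4}$, up to logarithms, for $t$ up to about $n^2$. We conjecture this rate, also for the R-method.

Second, Theorem 1 ends slightly above the error of the uniform mixed strategy, which is of order $\sqrt{L/n}$. It therefore describes the cost of the dynamics and does not recommend them as a solver for these games. Beyond this point the scores move by as much as the length $R$ of the initial interval, and Lemma 5 no longer applies. We expect the order $n/\delta$ to persist for all smaller $\delta$, but have not proved it.
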